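\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\MMS}{\mathrm{MMS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\load}{load}

\title{How Much Supply Restores the Maximin Share\\ under Non-Linear Valuations?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $n$ agents who share homogeneous divisible goods. Valuations are additive across goods, and the value of each good is an arbitrary non-decreasing function of the amount received. In this model, no more than a $1/n$ fraction of the maximin share (MMS) can be guaranteed. We ask by what factor the supply of every good must be multiplied so that all agents can receive their original maximin shares in full. A factor of $3$ always suffices. Our main result is that the optimal worst-case factor converges, as $n\to\infty$, to
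\[
2+\theta=2.1637\ldots,\qquad\text{where $\theta\in(0,1)$ solves }\ \ln(1/\theta)=(1-\theta)(2+\theta).
\]
Doubling the supply is therefore not enough, although it is enough for indivisible goods with additive valuations. The lower bound holds for one-breakpoint piecewise-constant valuations. It uses exponentially many goods, and this is unavoidable: if the number of goods is at least $n$ and subexponential in $n$, the limit is exactly $2$. We also show that for $\eps\in(0,1)$ and $n\ge1/\eps$, the best MMS approximation guarantee with supply $1+\eps$ is $\Theta(\eps)$.
\end{abstract}

\section{Introduction}

Many divisible resources are useful only in sufficient quantity. A job runs only if its data fit in memory, and a budget line helps only if it covers the instrument to be bought. Aziz, He, Lu and Zhou~\cite{AHLZ} studied fair division in such settings. In their model, an agent's value for a good is a non-decreasing function of the amount she gets, and values add up across goods. They examined the \emph{maximin share (MMS)}~\cite{Budish}, which is the value an agent can secure by dividing the goods into $n$ bundles and taking the worst one. They showed that a $\frac1{2n-1}$ fraction of the MMS can always be given to every agent, and that no fraction above $\frac1n$ can be guaranteed.

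Their impossibility result has a notable feature. It involves $n-1$ agents who each need one whole good, and one agent who needs $1/n$ of every good. If each good were larger by a mere $1/n$, everyone could receive her \emph{full} share. Memory, bandwidth and budgets can often be enlarged, and unlike indivisible goods they can be enlarged by any real factor. A provider who has promised the agents their shares may therefore ask the following question.

\medskip
\emph{By what factor must the supply of each good be increased so that agents with non-linear valuations can all receive their original maximin shares, and how much does a smaller increase achieve?}

\subsection{Our Contributions}

We say that an allocation has \emph{supply} $\beta$ if it uses at most $\beta$ units of each good. Shares are always computed with one unit of each good. Table~\ref{tab} summarizes our results. The positive results hold for all non-decreasing valuations that are additive across goods. The impossibility results hold already for one-breakpoint piecewise-constant valuations.

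\begin{table}[ht]
\centering
\begin{tabular}{@{}llll@{}}
\toprule
Supply & Instances & Guarantee & Impossibility\\
\midrule
$1+\eps$ & all & $\frac\eps6$-MMS & at most $\frac{\eps}{1-\eps}$-MMS if $n\ge\frac1\eps$\\[2pt]
$2+\eps$ & large $n$ & $(1-e^{-cn})$-MMS & fails at any fixed supply below $2$\\
$2+\eps$ & large $n$, $m\le e^{cn}$ & MMS & fails at any fixed supply below $2$\\
$2+\theta+\eps$ & large $n$ & MMS & fails at any fixed supply below $2+\theta$\\
$3$ & all & MMS & \\
\bottomrule
\end{tabular}
\caption{Results for $n$ agents and $m$ goods. Here $\eps\in(0,1)$ and $\theta=0.1637\ldots$. The constant $c>0$ and the meaning of ``large'' depend on $\eps$.}
\label{tab}
\end{table}

Section~\ref{sec:any} treats any number of agents. A fixed surplus $\eps$, however small, makes the MMS guarantee independent of $n$, and the guarantee is linear in $\eps$. Supply $3$ restores the full share.

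Section~\ref{sec:many} contains our main result: the supply needed for the full share tends to $2+\theta$ as $n$ grows. Informally, the constant balances two effects. First, small demands that total slightly more than $\theta$ prevent a good from being given whole to two agents. As a consequence, agents can afford to rule out only a $\theta$ fraction of their MMS bundles. Second, the bundles can be ordered so that an agent who uses her $r$-th bundle needs $1/r$ of a good that everyone else also needs. Spreading the agents evenly over $r\in[\theta n,n]$ then consumes $\ln(1/\theta)/(1-\theta)$ units of that good. We construct instances in which both effects occur, and prove that asymptotically no instance is worse. The second effect requires exponentially many goods and concerns an exponentially small part of the share. Without it, the limit is $2$.

\subsection{Related Work}

Homogeneous divisible goods with non-linear valuations were studied by Feige and Tennenholtz~\cite{FT} for a single good, and by Caragiannis et al.~\cite{CGPS} for several goods. Both papers consider lotteries. Bei et al.~\cite{BLL} studied MMS when each agent views each good as either linear or indivisible. The paper closest to ours is that of Aziz et al.~\cite{AHLZ}, in which the supply is fixed. Our Theorem~\ref{thm:small-imp} varies their hard instance, and Theorem~\ref{thm:small} begins with a version of their procedure for large goods. We know of no earlier study of MMS with increased supply in their model.

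For indivisible goods, MMS with additional copies was studied by Barman et al.~\cite{BRS} and Akrami et al.~\cite{Akrami}, following an idea of Budish~\cite{Budish}. Two copies of each good suffice for additive valuations~\cite{BRS,Akrami}, whereas no constant total number of extra copies does~\cite{Farhat}. For monotone valuations, the worst-case number of copies of a single good is $\Theta(\log m/\log\log m)$~\cite{Akrami}. The upper bound lets each agent draw a random bundle of her MMS partition. This also works for divisible goods, but the resulting supply is unbounded. The lower bound indexes goods by vectors with one coordinate per agent, a device that we borrow in Theorem~\ref{thm:lower}.

Ezra and Garbuz~\cite{EG} proved that $n$ additive agents can all receive their 1-out-of-$(n+O(\sqrt{n\log n}))$ maximin shares of indivisible goods. Feige and Grinberg~\cite{FG} improved this to $n+O(\log^2n)$. The plans in our Lemma~\ref{lem:plans} adapt the construction of Ezra and Garbuz: valuable items are replaced by items of the preceding block, as in linear grouping~\cite{FL}, the remaining items are requested fractionally, and one extra item pays for rounding. Both papers reduce to instances in which all agents rank the goods alike. That reduction does not apply when agents need different amounts of a good.

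Our basic rounding tool is the one developed for assignment problems by Shmoys and Tardos~\cite{ST}, Bez\'akov\'a and Dani~\cite{BD} and Budish et al.~\cite{BCKM}. Truncating values before rounding is also standard; see, e.g., Chekuri et al.~\cite{CKKM} for separable concave valuations.

\section{Preliminaries}

Write $[t]=\{1,\dots,t\}$ and $x^+=\max\{x,0\}$. There is a set $N=[n]$ of agents and a set $M$ of $m$ goods. A \emph{bundle} is a vector $x\in[0,1]^M$. Agent $i$ values it at $v_i(x)=\sum_{g\in M}v_i(g,x_g)$, where each $v_i(g,\cdot)$ is non-decreasing and $v_i(g,0)=0$. The valuation is \emph{one-breakpoint piecewise-constant} if each good has a \emph{threshold} in $(0,1]$ and a \emph{value}, which the agent obtains exactly when her amount reaches the threshold.

An \emph{$n$-partition} is a list of $n$ bundles that sum to the all-ones vector. The \emph{maximin share} of agent $i$ is
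\[
\MMS_i=\max_{(P_1,\dots,P_n)}\ \min_{j\in[n]}v_i(P_j),
\]
where the maximum is over all $n$-partitions. As in~\cite{AHLZ}, we take the maximum to be attained, which is automatic for right-continuous valuations. For each agent we fix a maximizing partition, her \emph{MMS partition}, and call the amounts $P_{1,g},\dots,P_{n,g}$ her \emph{pieces} of $g$. We omit the index $i$ when discussing a single agent. Our results concern existence, so we treat these partitions as given.

\begin{definition}[Supply]
An \emph{allocation with supply $\beta$} is a list of bundles $(A_i)_{i\in N}$ such that $\sum_iA_{i,g}\le\beta$ for every good $g$. It is \emph{$\alpha$-MMS} if $v_i(A_i)\ge\alpha\cdot\MMS_i$ for all $i$, and \emph{MMS} if this holds with $\alpha=1$.

Let $\beta(n,m)$ be the infimum of all $\beta$ such that every instance with $n$ agents and at most $m$ goods has an MMS allocation with supply $\beta$. Let $\beta(n)=\sup_m\beta(n,m)$.
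\end{definition}

No agent receives more than one unit of a good, so valuations need not be extended beyond $[0,1]$.

\begin{example}
Take the hard instance of~\cite{AHLZ} with three agents and three goods. Agent $1$ has threshold $\frac13$ and value $\frac13$ for every good. Agents $2$ and $3$ have threshold $1$ and value $1$. All shares equal $1$. With supply below $\frac43$, a good that benefits agent $2$ or $3$ benefits nobody else, so some agent gets at most $\frac13$. With supply $\frac43$, an MMS allocation exists.
\end{example}

A family of sets is \emph{laminar} if any two of its members are nested or disjoint. For a vector $z$, write $z(S)=\sum_{e\in S}z_e$.

\begin{lemma}[{\cite[Theorem 1]{BCKM}}]\label{lem:laminar}
Let $\mathcal L_1,\mathcal L_2$ be laminar families on a finite set $E$, and let $z\in[0,1]^E$. There is a subset $R$ of the support of $z$ such that $\lfloor z(S)\rfloor\le|R\cap S|\le\lceil z(S)\rceil$ for all $S\in\mathcal L_1\cup\mathcal L_2$.
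\end{lemma}

Suppose that a set $S$ is sorted by non-increasing weights $c_e\ge0$, and that all its prefixes belong to one of the families. Summation by parts then gives
\begin{equation}\label{eq:parts}
\Bigl|\sum_{e\in R\cap S}c_e-\sum_{e\in S}c_ez_e\Bigr|\le\max_{e\in S}c_e.
\end{equation}
We use this to turn random amounts into deterministic ones. Below, $\max X$ is the largest value in the support of $X$.

\begin{lemma}\label{lem:lottery}
For each agent $i$ and good $g$, let $X_{i,g}$ be a finitely supported random variable in $[0,1]$, and let $u_{i,g}\colon[0,1]\to\mathbb R_{\ge0}$ be non-decreasing. One can choose each $A_{i,g}$ in the support of $X_{i,g}$ so that
\begin{align*}
\sum_iA_{i,g}&\le\sum_i\E[X_{i,g}]+\max_i\max X_{i,g}&&\text{for every good $g$},\\
\sum_gu_{i,g}(A_{i,g})&\ge\sum_g\E[u_{i,g}(X_{i,g})]-\max_g\max u_{i,g}(X_{i,g})&&\text{for every agent $i$}.
\end{align*}
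\end{lemma}

\begin{proof}
Consider the distributions on the support of $X_{i,g}$ that have the same mean as $X_{i,g}$. They form a polytope defined by two equations and non-negativity. Hence the expectation of $u_{i,g}$ is maximized by a distribution on at most two points $l_{i,g}\le h_{i,g}$. Let $z_{i,g}$ be its probability of $h_{i,g}$.

Apply Lemma~\ref{lem:laminar} to the pairs $(i,g)$. The first family contains the prefixes of each good's pairs, sorted by $h_{i,g}-l_{i,g}$. The second contains the prefixes of each agent's pairs, sorted by $u_{i,g}(h_{i,g})-u_{i,g}(l_{i,g})$. Set $A_{i,g}=h_{i,g}$ if $(i,g)\in R$, and $A_{i,g}=l_{i,g}$ otherwise. Both inequalities follow from~\eqref{eq:parts}.
\end{proof}

\section{Any Number of Agents}\label{sec:any}

\subsection{A Small Surplus}

We first bound what a supply below $2$ can achieve.

\begin{theorem}\label{thm:small-imp}
Fix $\eps\in(0,1)$. For $n$ agents, $n$ goods and one-breakpoint piecewise-constant valuations, the worst-case MMS approximation with supply $1+\eps$ is
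\begin{enumerate}[label=(\roman*)]
\item at most $\frac\eps{1-\eps}$ if $n\ge1/\eps$; and
\item at most $1-(1-\sqrt\eps)^2+o(1)$ as $n\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $a,k\in[n]$. The first $a$ agents have threshold $1/k$ and value $1/k$ for every good. The others have threshold $1$ and value $1$. Every share is $1$; for the first $a$ agents, take the $n$ cyclic intervals of $k$ goods. If all agents get positive utility, then the last $n-a$ agents hold $n-a$ distinct goods in full, because the supply is below $2$.

For (i), let $a=1$ and $k=\lceil1/\eps\rceil-1$. Since $1/k>\eps$, agent $1$ meets her threshold on at most one good. Her utility is at most $1/k\le\eps/(1-\eps)$.

For (ii), let $k=n$ and $a=\lceil n\sqrt\eps\rceil$. The first $a$ agents together obtain at most $\eps$ from each of those $n-a$ goods, and at most $a/n$ from each other good. Their average utility is at most $(n-a)\eps/a+a/n$, which tends to $2\sqrt\eps-\eps$.
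\end{proof}

The first bound is tight up to a constant factor.

\begin{theorem}\label{thm:small}
For every $\eps\in(0,1]$, every instance has an $\frac\eps6$-MMS allocation with supply $1+\eps$.
\end{theorem}

\begin{proof}
Ignore agents whose share is zero, and scale the other valuations so that $\MMS_i=6/\eps$. We must give each agent utility $1$. Call a piece \emph{large} if it is worth at least $1$ to its agent.

\smallskip\noindent\emph{Phase I.}
Process the goods one at a time. At good $g$, every remaining agent who has a large piece of $g$ requests her smallest one. Grant the requests in non-decreasing order of size for as long as they fit into one unit, and remove the agents served. Let $n_g$ be their number, and let $\lambda_g$ be the unused part of the unit.

Suppose that $b\ge1$ agents remain at the end, and consider one of them, $i$. Each of her large pieces of $g$ exceeds $\lambda_g$ and is no smaller than any granted request. Thus she has at most $n_g$ large pieces of $g$. If she has exactly $n_g$, then each of her other pieces of $g$ has size at most $\lambda_g$. Call $g$ \emph{short} for her if she has fewer than $n_g$, and let $t_i$ be her number of short goods. She has at most $\sum_gn_g-t_i\le n-b-t_i$ large pieces in total. Hence the number $d_i$ of her MMS bundles without a large piece satisfies $d_i\ge b+t_i$.

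\smallskip\noindent\emph{Phase II.}
From these $d_i$ bundles, delete every piece of a short good whose size exceeds $\eps/2$. At most $2t_i/\eps$ pieces are deleted, each worth less than $1$. The bundles therefore retain a total value of at least $6d_i/\eps-2t_i/\eps\ge4d_i/\eps$.

Let $X_{i,g}$ equal each retained piece of $g$ with probability $\eps/(2d_i)$, and $0$ otherwise. Then
\[
\E[X_{i,g}]\le\frac\eps{2b},\qquad X_{i,g}\le\max\Bigl\{\lambda_g,\frac\eps2\Bigr\},\qquad v_i(g,X_{i,g})<1,\qquad\sum_g\E[v_i(g,X_{i,g})]\ge2.
\]
By Lemma~\ref{lem:lottery}, all $b$ agents can be given utility at least $1$ using at most $\lambda_g+\eps$ of each good $g$. Phase~I used $1-\lambda_g$.
\end{proof}

\subsection{The Full Share}

\begin{theorem}\label{thm:three}
Every instance has an MMS allocation with supply $3$.
\end{theorem}

\begin{proof}
Fix an agent, and sort her pieces of each good $g$ as $x_{1,g}\ge\dots\ge x_{n,g}$. Let $r=\lceil n/2\rceil$. Let $X_g$ equal $x_{j,g}$ with probability $2/n$ for each $j<r$, and $x_{r,g}$ with the remaining probability, which is at most $2/n$. Then $X_g\ge x_{r,g}$ and $\E[X_g]\le2/n$. Define
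\[
D=\Bigl(\MMS-\sum_gv(g,x_{r,g})\Bigr)^+,\qquad u_g(x)=\min\bigl\{D,\ (v(g,x)-v(g,x_{r,g}))^+\bigr\}.
\]
Each MMS bundle $P_j$ satisfies $\sum_gu_g(P_{j,g})\ge D$. Since $u_g(x_{j,g})=0$ for $j\ge r$, we obtain
\[
\sum_g\E[u_g(X_g)]=\frac2n\sum_j\sum_gu_g(P_{j,g})\ge2D.
\]
Apply Lemma~\ref{lem:lottery} to all agents. It uses at most $2+1$ units of each good. Our agent's bundle $A$ satisfies $A_g\ge x_{r,g}$ for all $g$ and $\sum_gu_g(A_g)\ge D$. Hence $v(A)\ge\sum_gv(g,x_{r,g})+D\ge\MMS$.
\end{proof}

\section{A Large Number of Agents}\label{sec:many}

The function $b\mapsto\ln(1/b)/(1-b)$ is the average of $1/x$ over $[b,1]$, so it decreases from $\infty$ to $1$ on $(0,1)$. Let $\theta=0.1637\ldots$ be the unique solution of
\begin{equation}\label{eq:theta}
\frac{\ln(1/\theta)}{1-\theta}=2+\theta.
\end{equation}

\begin{theorem}\label{thm:main}
$\lim_{n\to\infty}\beta(n)=2+\theta$. If $m_n\ge n$ and $\log m_n=o(n)$, then $\lim_{n\to\infty}\beta(n,m_n)=2$.
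\end{theorem}

We prove the lower bound $2+\theta$ in Section~\ref{sec:lower}. Section~\ref{sec:aux} develops lemmas that serve both upper bounds, which are proved in Sections~\ref{sec:two} and~\ref{sec:upper}.

\subsection{An Impossibility Result}\label{sec:lower}

\begin{theorem}\label{thm:lower}
For every $\beta<2+\theta$ there is a constant $C$ with the following property. For all large $n$, some instance with $n$ agents, at most $C^n$ goods and one-breakpoint piecewise-constant valuations has no $(1-C^{-n})$-MMS allocation with supply $\beta$.
\end{theorem}

\begin{proof}
Choose a rational number $b=p/q$ with $(\beta-2)^+<b<\theta$. Then $\ln(1/b)/(1-b)>\beta$, so there is a multiple $L$ of $q$ such that
\begin{equation}\label{eq:harmonic}
\frac1{1-b}\sum_{\ell=bL+1}^L\frac1\ell>\beta.
\end{equation}
Let $s=\bigl\lceil\frac n{L(q-p)}\bigr\rceil$ and $D=(q-p)s$.

There are two kinds of goods. For each \emph{level} $\ell\in[L]$ and each residue $c$ modulo $q$, there are $s$ \emph{major} goods. Agent $i$ \emph{guards} these goods if $c-i$ is congruent to one of $0,\dots,p-1$. Thus she has $D$ unguarded major goods at each level, and every major good has at least $bn-p$ guards. In addition, there is one \emph{minor} good for each vector in $[L]^n$.

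Define the non-decreasing integer sequences $h_\ell=L^{n-1}\sum_{r<\ell}w_r$ and $w_\ell=1+LDh_\ell$ recursively. Agent $i$ has the following valuation.
\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
Good & Threshold & Value\\
\midrule
Major, guarded by $i$ & $1/n$ & $w_L$\\
Major, not guarded by $i$, level $\ell$ & $1$ & $h_\ell$\\
Minor, with $i$-th coordinate $\ell$ & $1/(\ell D)$ & $w_\ell$\\
\bottomrule
\end{tabular}
\end{center}
Let $\mu$ be her total value for her guarded goods and all minor goods.

We first show that $\MMS_i\ge\mu$. Pick $n$ of her $LD\ge n$ unguarded major goods, and build one bundle around each. A bundle built around a good of level $\ell$ contains that whole good, $1/n$ of each guarded good, and the threshold amount of each minor good whose $i$-th coordinate is at least $\ell$. A minor good with $i$-th coordinate $r$ appears in at most $rD$ bundles, so one unit of it suffices. The minor goods missing from the bundle are worth exactly $h_\ell$. Hence the bundle is worth $\mu$.

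Now suppose that an allocation with supply $\beta$ gives every agent at least $\mu$. Let $\ell_i$ be the highest level of an unguarded major good that agent $i$ receives in full, with $\ell_i=1$ if there is none. Her unguarded major goods contribute at most $LDh_{\ell_i}<w_{\ell_i}\le w_L$. She must therefore meet her threshold on every good she guards, and on every minor good whose $i$-th coordinate is $\ell_i$.

The guards of a major good thus leave at most $\beta-b+p/n$ of it, which is less than $2$ for large $n$. At most one other agent receives that good in full. Consequently, for each $\ell\ge2$, at most $qs$ agents have $\ell_i=\ell$.

Consider the minor good $(\ell_1,\dots,\ell_n)$. Agent $i$ receives at least $1/(\ell_iD)$ of it. The sum of these amounts is smallest when the agents occupy the highest levels. Levels $bL+1,\dots,L$ have room for $(1-b)Lqs=LD$ agents, and $0\le LD-n\le L(q-p)$. Therefore
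\[
\sum_i\frac1{\ell_iD}\ \ge\ \frac{qs}D\sum_{\ell=bL+1}^L\frac1\ell-\frac{L(q-p)}D\ =\ \frac1{1-b}\sum_{\ell=bL+1}^L\frac1\ell-\frac Ls.
\]
By~\eqref{eq:harmonic}, this exceeds $\beta$ for large $n$, a contradiction.

All values are integers, so some agent gets at most $\mu-1$. Since $L$ and $q$ are constants, both $\mu$ and the number of goods are $e^{O(n)}$. The theorem follows.
\end{proof}

\subsection{Auxiliary Lemmas}\label{sec:aux}

For the rest of Section~\ref{sec:many}, $k$ is a large integer and $n$ is sufficiently large in terms of $k$. The notation $O(\cdot)$ hides absolute constants. We use a parameter $\tau$ with
\[
200k^64^k/n\le\tau\le n^{-1/2}.
\]
Let $B=\lceil n/k\rceil$ and $n'=n-3B$, so that $n/n'=1+O(1/k)$. For convenience, we add $k^2B$ goods that are worthless to everyone. Each agent places each of them, undivided, in one of her MMS bundles.

Our approach splits every MMS bundle in two. One part consists of amounts so small that total demand concentrates when agents choose bundles at random. The other part is replaced by a thinly spread fractional request, which is rounded at the end.

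\paragraph{Cores and peaks.}
Fix an agent and a good $g$. Sum the quantity $\sigma\cdot|\{j:P_{j,g}>\sigma\}|$ over the $2k$ values $\sigma=\tau,\tau/2,\dots,\tau/2^{2k-1}$. A piece of size $x$ contributes at most $2x$, so the sum is at most $2$. We may therefore fix a \emph{cap} $\sigma_g\in[4^{-k}\tau,\tau]$ for which this quantity is at most $1/k$.

The \emph{core} of $P_j$ is the bundle $C_j$ with $C_{j,g}=\min\{P_{j,g},\sigma_g\}$. If $P_{j,g}>\sigma_g$, we call $e=(j,g)$ a \emph{peak} of $P_j$ on $g$. Its \emph{size} is $x_e=P_{j,g}$ and its \emph{gain} is $w_e=v(g,x_e)-v(g,\sigma_g)$. A peak is \emph{tall} if its size exceeds $2/3$. Let $V_j$ be the total gain of the peaks of $P_j$. For all $j$ and $g$, we have
\begin{equation}\label{eq:split}
v(C_j)+V_j\ge\MMS,\qquad\sum_{e\text{ on }g}x_e\le1,\qquad\sum_{h\in[n]}C_{h,g}+\sum_{e\text{ on }g}x_e\le1+\frac1k.
\end{equation}
\emph{Granting} a peak $e$ on $g$ means raising the agent's amount of $g$ to $x_e$. If that amount was at most $\sigma_g$, her utility increases by at least $w_e$. For a vector $z\ge0$ indexed by her peaks, let $\load_g(z)=\sum_{e\text{ on }g}x_ez_e$. By~\eqref{eq:split}, this is at most the largest entry of $z$.

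\paragraph{Plans and tests.}
Sort the agent's peaks by non-increasing gain. The first $k^2B$ form the \emph{head}, which we cut into $k^2$ consecutive \emph{blocks} of $B$ peaks. The worthless goods ensure that there are enough peaks. The remaining peaks form the \emph{tail}. Let $\nu$ be the smallest gain in the head.

Suppose that $P_j$ has $n_{j,t}$ peaks in block $t$ and $n_j$ peaks in the whole head, and that its tail peaks have total gain $W_j$. Put $n_{j,k^2+1}=0$ and $W=\sum_jW_j$. The \emph{tests} of $P_j$ are the following linear functions of $z$:
\[
\frac{z(\text{block }t)}{n_{j,t+1}}\ \text{ for each $t\in[k^2]$ with }n_{j,t+1}\ge1;\qquad
\frac{z(\text{head})}{n_j+1};\qquad
\sum_{e\in\text{tail}}\frac{w_ez_e}{W_j}\ \text{ if }W_j>\nu.
\]
There are at most $2k^2$ tests, and their coefficients lie in $[0,1]$.

\begin{lemma}\label{lem:plans}
The agent's bundles can be numbered so that $P_1,\dots,P_{n'}$ have no peak in block $1$ and admit vectors $y^1,\dots,y^{n'}\ge0$, called \emph{plans}, such that
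\begin{enumerate}[label=(\roman*)]
\item $f(y^j)\ge1$ for every test $f$ of $P_j$; and
\item for every peak $e$, each $y^j_e$ is at most $2k^3/n$, and $\sum_{j\in[n']}y^j_e\le1+1/k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each of the conditions $n_{j,1}>0$, $n_j>k^2$ and $W_j>kW/n$ holds for at most $B$ bundles. Let $P_1,\dots,P_{n'}$ satisfy none of them. Set
\[
y^j_e=\begin{cases}(n_{j,t+1}+k^{-2})/B&\text{if $e$ is in block $t$},\\ W_j/W&\text{if $e$ is in the tail},\end{cases}
\]
where $0/0=0$. Then $y^j(\text{block }t)\ge n_{j,t+1}$, $y^j(\text{head})=n_j+1$ and $\sum_{e\in\text{tail}}w_ey^j_e=W_j$. This proves~(i). A head entry is at most $2k^2/B$, and its sum over $j$ is at most $(B+n/k^2)/B$. A tail entry is at most $k/n$, and its sum over $j$ is at most $1$. This proves~(ii).
\end{proof}

The next lemma rounds any thinly spread requests that pass their tests with a small margin. One difficulty is that two peaks on the same good do not give an agent the sum of their gains. Let
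\[
\rho=\frac{100k^34^k}{n\tau}\le\frac1{2k^3}.
\]
Since every peak has size at least $4^{-k}\tau$,
\begin{equation}\label{eq:mass}
\load_g(z)\le100k^3/n\quad\text{implies}\quad\sum_{e\text{ on }g}z_e\le\rho.
\end{equation}

\begin{lemma}\label{lem:round}
Suppose that each agent $i$ has an index $p_i\in[n']$ and a vector $z^i$ on her peaks, with entries in $[0,100k^3/n]$, such that $f(z^i)\ge1+1/k$ for every test $f$ of her bundle $P_{p_i}$. Call a peak \emph{requested} if its entry is positive, and let $\Lambda_g=\sum_i\load_g(z^i)$. Then we can select for each agent $i$ requested peaks on distinct goods, of total gain at least $V_{p_i}$, so that the total size selected on each good $g$ is
\begin{enumerate}[label=(\roman*)]
\item at most $\Lambda_g$ plus the largest size of a requested peak on $g$; and
\item at most $2$, if $\Lambda_g\le4/3$ and all requested peaks on $g$ are tall.
\end{enumerate}
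\end{lemma}

\begin{proof}
We first reduce each agent's support to at most one peak per good. Consider the non-negative vectors on the support of $z^i$ that agree with $z^i$ in every load and in every test of $P_{p_i}$. They form a non-empty polytope. If $G$ goods have positive load, a vertex of this polytope has at most $G+2k^2$ positive entries. Each of the $G$ goods carries at least one of them, so at most $2k^2$ goods carry more than one.

Replace $z^i$ by such a vertex, and set its entries on the latter goods to zero. No load increases. By~\eqref{eq:mass}, each test decreases by at most $2k^2\rho\le1/k$, so it is still at least $1$. All entries are at most $\rho\le1$.

Apply Lemma~\ref{lem:laminar} to the peaks of all agents whose entries are still positive. The first family contains, for each good, the prefixes of its peaks sorted by size. The second contains, for each agent, her blocks, her head and the prefixes of her tail. Claim~(i) follows from~\eqref{eq:parts}. In case~(ii), the entries on $g$ sum to at most $\frac32\Lambda_g\le2$, so at most two peaks are selected.

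It remains to bound the gain of an agent with $p_i=j$. She receives at least $n_{j,t+1}$ peaks from each block $t$. Since $n_{j,1}=0$, these can be matched with the head peaks of $P_j$, each with a peak of no larger gain. She also receives at least one further head peak, of gain at least $\nu$. If $W_j\le\nu$, that peak covers the tail of $P_j$. Otherwise, the last test and~\eqref{eq:parts} show that her selected tail peaks have total gain at least $W_j-\nu$. In both cases her total gain is at least $V_j$.
\end{proof}

In both upper bounds, the agents make independent random choices. For each good we \emph{monitor} at most two sums. Each sum has mean at most $2$ and contains one term per agent, which lies in $[0,2\tau]$ and depends only on her choices. A good is \emph{congested} if one of its sums exceeds its mean by more than $1/k$. Let
\[
\delta=2\exp\Bigl(-\frac1{10k^2\tau}\Bigr).
\]

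\begin{lemma}\label{lem:congest}
Each good is congested with probability at most $\delta$. Moreover, fix in advance at most $n^3$ weight functions $M\to\mathbb R_{\ge0}$. With probability at least $1-1/n$, the congested goods carry at most an $n^4\delta$ fraction of the total weight under each of them.
\end{lemma}

\begin{proof}
A monitored sum has variance at most $4\tau$, so the first claim follows from Bernstein's inequality. By Markov's inequality, each weight function violates the second claim with probability at most $n^{-4}$. A union bound completes the proof.
\end{proof}

For each agent, each $j\in[n']$ and each test $f$ of $P_j$, consider the function that maps a good to the contribution of its peaks to $f(y^j)$. We call these functions the \emph{test weights}. There are at most $2k^2n^2$ of them, so Lemma~\ref{lem:congest} can be applied to them together with $n^2$ further functions.

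\subsection{Supply Close to Two}\label{sec:two}

\begin{theorem}\label{thm:two}
For every $\eps>0$ there is $c>0$ such that, for all large $n$, every instance with $n$ agents has a $(1-e^{-cn})$-MMS allocation with supply $2+\eps$. If $m\le e^{cn}$, it has an MMS allocation with that supply.
\end{theorem}

\begin{proof}
Let $\tau=200k^64^k/n$. Then $\delta=2e^{-2cn}$ for some $c>0$ that depends only on $k$. Each agent draws $j\in[n']$ uniformly. For each good $g$, monitor the sum over agents of $C_{j,g}+\load_g(y^j)$. Each term is at most $2\tau$. By~\eqref{eq:split} and Lemma~\ref{lem:plans}, the mean is at most $(1+1/k)^2n/n'=1+O(1/k)$.

Apply Lemma~\ref{lem:congest} to the test weights and to the functions $g\mapsto v(g,C_{h,g})$ for all agents and all $h\in[n']$. Fix an outcome in which its conclusion holds. Allocate nothing of the congested goods. On the other goods, each agent receives her core $C_j$ and requests $(1+2/k)y^j$.

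Each test of $P_j$ has value at least $(1+2/k)(1-n^4\delta)\ge1+1/k$ on this request. Grant the peaks selected by Lemma~\ref{lem:round}. At most $2+O(1/k)$ units of each good are used, which is at most $2+\eps$ for large $k$. Each agent's utility is at least
\[
(1-n^4\delta)\,v(C_j)+V_j\ge(1-e^{-cn})\cdot\MMS.
\]
If $m\le e^{cn}$, then $(m+k^2B)\delta<1$, so some outcome has no congested good. With that outcome, each agent's utility is at least $v(C_j)+V_j\ge\MMS$.
\end{proof}

\subsection{The Matching Upper Bound}\label{sec:upper}

\begin{theorem}\label{thm:upper}
For every $\eps>0$ and all large $n$, every instance with $n$ agents and any number of goods has an MMS allocation with supply $2+\theta+\eps$.
\end{theorem}

We now have to repay the loss on congested goods. Each agent will receive a fixed amount $1/r$ of every congested good, and a slightly enlarged core will compensate her for the rest of the loss. Let $\tau=n^{-1/2}$, so that $\delta$ is smaller than any fixed power of $1/n$.

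Fix an agent. For $j\in[n']$, let $d_{j,g}=v(g,\sigma_g)-v(g,C_{j,g})\ge0$. Sort the goods by non-increasing $d_{j,g}$, and deal them cyclically into $n$ classes $U_{j,1},\dots,U_{j,n}$. Let $H$ be the set of goods that are among the first $n$ for some $j$, so $|H|\le n^2$. Put $\Delta_j=\sum_{g\notin H}d_{j,g}$. A good dealt in one round has at least as large a value of $d_{j,g}$ as every good dealt in the next. Hence
\begin{equation}\label{eq:deal}
\sum_{g\in U_{j,u}}d_{j,g}\ge\Delta_j/n\qquad\text{for all }u\in[n].
\end{equation}
Renumber her first $n'$ bundles so that $\Delta_1\le\dots\le\Delta_{n'}$, and let $a=\lfloor\theta n'\rfloor$. Each agent independently performs the following steps.
\begin{enumerate}
\item Draw $j\in[n']$ uniformly. If $j>a$, let $r=j$. Otherwise draw $r\in\{a+1,\dots,n'\}$ uniformly.
\item Draw $u\in[n]$ uniformly. Obtain $T^0$ from $C_j$ by raising every good $g\in U_{j,u}$ to $\sigma_g$.
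\item Choose $g^*\in H$ maximizing $v(g,C_{r,g})-v(g,C_{j,g})$. Obtain $T$ from $T^0$ by setting the amount of $g^*$ to $\max\{T^0_{g^*},C_{r,g^*}\}$.
\item Choose $p\in\{j,r\}$ with $V_p=\max\{V_j,V_r\}$.
\end{enumerate}
Note that $r$ is uniform on $\{a+1,\dots,n'\}$, and that $T_g\le\sigma_g$ for every $g$. These steps create a surplus over the agent's share.

\begin{lemma}\label{lem:surplus}
In every outcome, $v(T)+V_p\ge\MMS+\Delta_r/(3n^2)$.
\end{lemma}

\begin{proof}
Let $S_0=v(C_j)+V_p-\MMS$. Applying~\eqref{eq:split} to $j$ and to $r$ gives $S_0\ge0$ and $S_0\ge v(C_j)-v(C_r)$. Let $\Gamma=(v(g^*,C_{r,g^*})-v(g^*,C_{j,g^*}))^+$. Summing separately over $H$ and its complement,
\[
v(C_r)-v(C_j)\le n^2\Gamma+\Delta_j-\Delta_r.
\]
Thus $\Delta_r\le S_0+\Delta_j+n^2\Gamma$. By~\eqref{eq:deal} and Step~3, the surplus $S=v(T)+V_p-\MMS$ satisfies $S\ge S_0+\max\{\Delta_j/n,\Gamma\}$. It follows that $\Delta_r\le(1+n+n^2)S\le3n^2S$.
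\end{proof}

For each good $g$, define the following sums over all agents:
\[
X_g=\sum T^0_g,\qquad Y_g=\sum\load_g\bigl((1+4/k)y^p\bigr),\qquad Z_g=\sum(T_g-T^0_g).
\]
We monitor $X_g+(1-\theta)Y_g$ and $Z_g$. Their terms lie in $[0,2\tau]$, and their means are bounded in the next proof.

\begin{lemma}\label{lem:outcome}
Some outcome has all of the following properties.
\begin{enumerate}[label=(\roman*)]
\item Every uncongested good satisfies $X_g+(1-\theta)Y_g\le1+O(1/k)$, $X_g+Y_g\le6/5$ and $Z_g\le1/5$.
\item The sum over agents of $1/r$ is at most $2+\theta+O(1/k)$.
\item The congested goods carry at most an $n^4\delta$ fraction of each test weight.
\item For each agent, let $T'$ equal $T$ on uncongested goods and $1/r$ on congested goods. Then $v(T')+V_p\ge\MMS$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an agent and a good $g$. Step~2 affects $g$ with probability at most $1/n$, so $\E[T^0_g]\le\frac1{n'}\sum_hC_{h,g}+\tau/n$. The event $p=h$ implies $j=h$ if $h\le a$, and $r=h$ if $h>a$. In either case it has probability at most $1/((1-\theta)n')$. Summing over agents and using~\eqref{eq:split} and Lemma~\ref{lem:plans}, we get
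\[
\E[X_g+(1-\theta)Y_g]\le1+O(1/k).
\]
Step~3 changes the bundle only if $j\le a$, which has probability at most $\theta$. It then adds at most $C_{r,g}$, where $r$ is uniform over at least $(1-\theta)n'$ indices. Hence $\E[Z_g]\le\theta/(1-\theta)+O(1/k)$. Since $1/(1-\theta)<1.197$ and $\theta/(1-\theta)<0.197$, property~(i) holds in every outcome when $k$ is large.

By~\eqref{eq:theta}, the sum in~(ii) has mean
\[
\frac n{n'-a}\sum_{h=a+1}^{n'}\frac1h\le\frac n{n'}\cdot\frac{\ln(n'/a)}{1-\theta}\le2+\theta+O(1/k).
\]
Its variance is at most $n/a^2=O(1/n)$. By Chebyshev's inequality, (ii) fails with probability $O(k^2/n)$.

Apply Lemma~\ref{lem:congest} to the test weights and, for each agent and each $h\in[n']$, to the function that equals $d_{h,g}$ outside $H$ and $0$ on $H$. Its conclusion fails with probability at most $1/n$. The probability that some agent's set $H$ contains a congested good is at most $n^3\delta$. Fix an outcome that avoids all three failures. It satisfies (i)--(iii).

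For (iv), consider an agent and a congested good $g$. One of her first $r$ cores contains at most $1/r$ of $g$. Therefore
\[
v(g,T_g)-v(g,1/r)\le v(g,\sigma_g)-v(g,1/r)\le\sum_{h\le r}d_{h,g}.
\]
No congested good lies in $H$, so summing over the congested goods gives
\[
v(T)-v(T')\le n^4\delta\sum_{h\le r}\Delta_h\le n^5\delta\,\Delta_r\le\frac{\Delta_r}{3n^2}.
\]
Property~(iv) now follows from Lemma~\ref{lem:surplus}.
\end{proof}

It remains to give each agent peaks of total gain $V_p$. Applying Lemma~\ref{lem:round} directly would give supply about $1+1/(1-\theta)$, which exceeds $2+\theta$. To avoid this, we separate tall peaks from the others on the goods where that bound is too weak.

\begin{lemma}\label{lem:peaks}
In the outcome of Lemma~\ref{lem:outcome}, we can select for each agent peaks on distinct uncongested goods, of total gain at least $V_p$, so that for each uncongested good $g$, the total size selected on $g$ plus $X_g+Z_g$ is at most $2+\theta+O(1/k)$.
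\end{lemma}

\begin{proof}
Each agent starts with the request $(1+4/k)y^p$, restricted to uncongested goods. We modify the requests on each such good $g$ according to three cases. In each case we bound the total amount that results once Lemma~\ref{lem:round} is applied.

\smallskip\noindent\textbf{Case 1: $Z_g>1/k$.}
Set the entries of all tall peaks on $g$ to zero. The total is at most
\[
X_g+Y_g+Z_g+\tfrac23\le\tfrac65+\tfrac15+\tfrac23<2+\theta.
\]

\noindent\textbf{Case 2: $Z_g\le1/k$ and $X_g\ge\theta$.}
Leave the requests unchanged. The total is at most
\[
X_g+Y_g+Z_g+1\le X_g+\frac{1-X_g}{1-\theta}+1+O(1/k)\le2+\theta+O(1/k),
\]
because the middle expression is decreasing in $X_g$.

\smallskip\noindent\textbf{Case 3: $Z_g\le1/k$ and $X_g<\theta$.}
Write $Y_g=Y'+Y''$, where $Y'$ is the load of the tall peaks. Let $\pi=\frac34Y'+\frac1{20}$. Since $Y_g\le\frac65$, we have $1-\pi\ge\frac34Y''+\frac1{20}$. Toss one coin for $g$, independently of the other goods. With probability $\pi$, keep only the tall peaks on $g$ and divide their entries by $\pi$. Otherwise, keep only the other peaks and divide their entries by $1-\pi$. This preserves the expectation of every entry.

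In both events the load is at most $4/3$. The selected size is then at most $2$, by Lemma~\ref{lem:round}(ii) in the first event and by Lemma~\ref{lem:round}(i) in the second. The total is at most $2+\theta+1/k$.

\smallskip
We finally check that the hypotheses of Lemma~\ref{lem:round} hold for some outcome of the coins. The initial entries are at most $4k^3/n$ and are multiplied by at most $20$, so they stay below $100k^3/n$.

Fix an agent and a test of her bundle $P_p$. By Lemma~\ref{lem:outcome}(iii), its value on the initial request is at least $(1+4/k)(1-n^4\delta)$. Step~3 adds at most $\tau$ to a single good per agent, so $\sum_gZ_g\le\sqrt n$. Hence at most $k\sqrt n$ goods fall under Case~1. The agent has at most one tall peak on each of them, so Case~1 lowers the test by at most $4k^4/\sqrt n$. For large $n$, the expected final value of the test is thus at least $1+3/k$.

This value is a sum of independent contributions, one per good, and each lies in $[0,\rho]$ by~\eqref{eq:mass}. By the Chernoff bound, it is below $1+1/k$ with probability at most $\exp(-1/(2k^2\rho))$. Here $\rho=100k^34^k/\sqrt n$, and there are at most $2k^2n$ tests to consider. For large $n$, some outcome of the coins therefore leaves all of them at least $1+1/k$.
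\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Give each agent her bundle $T'$, and grant her the peaks from Lemma~\ref{lem:peaks}. They lie on distinct goods with $T'_g\le\sigma_g$, so her utility is at least $v(T')+V_p\ge\MMS$. At most $2+\theta+O(1/k)$ units of each good are used. This follows from Lemma~\ref{lem:outcome}(ii) for congested goods and from Lemma~\ref{lem:peaks} for the others. Choosing $k$ large in terms of $\eps$ completes the proof.
\end{proof}

The first statement of Theorem~\ref{thm:main} follows from Theorems~\ref{thm:lower} and~\ref{thm:upper}. The second follows from Theorems~\ref{thm:small-imp}(ii) and~\ref{thm:two}.

\section{Discussion}

We have studied how much additional supply restores maximin share fairness when valuations are non-linear within goods and additive across them. Although the approximation ratio at unit supply vanishes with $n$, a constant supply gives every agent her full share. We determined the limiting constant, both for subexponentially many goods and in general.

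Several questions remain. Our results place $\sup_n\beta(n)$ between $2+\theta$ and $3$, and we do not know whether some finite number of agents requires more than the limit. For a small surplus $\eps$, the constant in the $\Theta(\eps)$ guarantee lies between $1/6$ and $1+o(1)$, and it would be interesting to find the entire trade-off for supplies between $1$ and $2$. Finally, our constructions start from the agents' MMS partitions. We leave open whether the same supplies can be achieved in polynomial time without them.

\end{document}
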